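\documentclass[a4paper,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\cA{\mathcal A}
\def\cS{\mathcal S}
\def\cZ{\mathcal Z}
\def\bS{\boldsymbol S}
\def\bX{\boldsymbol X}
\def\bY{\boldsymbol Y}
\def\bZ{\boldsymbol Z}
\def\ZZ{\mathbb Z}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Finitary coding for memoryless sources\\ with complementary delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block codes for complementary delivery approach the rate
$R=\max\{H(X|Y),H(Y|X)\}$ as their length grows. We ask whether one stationary code
can work without error at exactly this rate, and whether it can be finitary, so that
each terminal is certain of each output letter after reading finitely many input
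letters. We answer both questions for a known discrete memoryless source with $R>0$
and any finite number of decoders whose side information is given by distinct
nonconstant partitions of the source alphabet. A stationary code of rate $R$ always
exists, and its output can be any finite-alphabet i.i.d.\ process of entropy $R$. A
finitary code of rate $R$ exists if and only if no decoder that needs the full rate has
side information which can reveal, with certainty, each possible side information letter
of some other decoder. Just above $R$, finitary codes always exist.
\end{abstract}

%%%%%%%%
\section{Introduction}

In the complementary delivery system, an encoder observes two correlated sources $X$
and $Y$ and sends one message to two decoders. Each decoder holds one source and wants
the other. The infimum of the achievable rates is $R=\max\{H(X|Y),H(Y|X)\}$
\cite{WWW}. Kimura, Uyematsu and Kuzuoka \cite{KUK} obtained universal codes from
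K\"onig's edge coloring theorem. For each joint type they fill a table, indexed by the
two source words, so that no symbol is repeated in a row or a column. Later work
treated more decoders \cite{KUKW}, linear codes \cite{KKU} and zero-error function
computation \cite{RD}. In these results the rate $R$ is reached as a limit along a
sequence of block codes.

For a single source no limit is needed. By Ornstein's theorem \cite{Orn}, a memoryless
source can be mapped invertibly, by a stationary code, onto any i.i.d.\ process of the
same entropy. Keane and Smorodinsky \cite{KS79} showed that the code and its inverse can
be \emph{finitary}: each output letter is determined by a finite, data-dependent window
of the input. We ask whether the table of \cite{KUK} has such an infinite version. If
$H(X|Y)=H(Y|X)$, this would be an i.i.d.\ process $\bZ$, independent of the process $\bX$
and also of the process $\bY$, such that any two of $\bX,\bY,\bZ$ determine the third.
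We have not found this question in the literature.

We show that the analogue of Ornstein's theorem holds, whereas the analogue of the
Keane--Smorodinsky theorem can fail, and we determine exactly when it fails. Let
$(X,Y)$ be a known discrete memoryless source with $X,Y$ nonconstant and $R>0$. Say that
$Y$ \emph{exposes} $X$ if for every letter $x$ there is a letter $y$ with
$P_{X|Y}(x|y)=1$. Then a zero-error stationary code of rate exactly $R$ always exists,
and a finitary one exists if and only if neither of the following holds:
\begin{itemize}
\item $H(X|Y)=R$ and $Y$ exposes $X$;
\item $H(Y|X)=R$ and $X$ exposes $Y$.
\end{itemize}
For example, let $Y$ be a fair bit $X$ erased with probability $\theta\in(0,1)$. A
finitary code of rate $R$ exists precisely when $\theta$ is below a threshold
$\theta_0\approx0.773$. We prove the corresponding results for any number of decoders.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:prev} states the problem and
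its relation to earlier work. Section \ref{sec:con} describes one stage of the
construction. Stationary codes are obtained from it in Section \ref{sec:thm}. The main
result, on finitary codes, is proved in Section \ref{sec:fin}, and Section
\ref{sec:end} concludes.

%%%%%%%%
\section{Preliminaries}\label{sec:pre}

\subsection{Basic definitions}

Alphabets are finite, logarithms are to base 2, and $h_b$ is the binary entropy
function. Boldface capitals denote processes indexed by $\ZZ$, and $h(\cdot)$ denotes
entropy rate. The length of a word $w$ is $|w|$. A map on letters acts on words and
sequences letter by letter. For a stationary law $\lambda$ on $\cA^\ZZ$, the coordinate
process is written $\omega$. We use the ergodic theorem, the
Shannon--McMillan--Breiman theorem and the following standard facts \cite{Gla,Pet}.
\begin{itemize}
\item (Kac, Abramov) In an ergodic system of entropy $h$, the first return map to a set
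of measure $\rho>0$ has mean return time $1/\rho$ and entropy $h/\rho$.
\item (Pinsker) For jointly stationary processes,
$h(\bX,\bZ)=h(\bZ)+H(X_0|X_{-\infty}^{-1},\bZ)$.
\end{itemize}

\subsection{Concatenations and typical words}

Let $\Gamma$ be a random nonempty word of finite mean length. Its \emph{stationary
concatenation} is obtained by placing the origin uniformly in a length-biased copy of
$\Gamma$ and adding independent copies on both sides. This process is stationary and
ergodic, jointly with any labels attached to the copies. The probability of a word is
its almost sure frequency in a one-sided concatenation of independent copies. For a
letter map $\pi$, the law of $\pi(\omega)$ depends only on the law of $\pi(\Gamma)$.

A \emph{cycle} is such a random word of the form
\[
  \Gamma=W_1C_1\cdots W_NC_N\,G ,
\]
where the \emph{frames} $(W_t,C_t)$ are i.i.d.\ copies of a pair $(W,C)$ of nonempty
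words with finitely many values, and are independent of $(N,G)$. We call $W$ the
\emph{body}, $C$ the \emph{tail} and $G$ the \emph{gap}. The density of frames is
$\rho=E[N]/E|\Gamma|$, which we assume positive.

\begin{lemma}\label{lem:ent}
{\rm (Entropy of a concatenation)}\\
For the stationary concatenation of a cycle and any letter map $\pi$,
\[
  h(\pi(\omega))\ge\rho\,H(\pi(W),\pi(C))-3h_b(\rho).
\]
\end{lemma}

\begin{proof}
Adjoin to $\pi(\omega)$ the indicator processes of the first letters of bodies, the
first letters of tails and the last letters of tails. This raises the entropy rate by
at most $3h_b(\rho)$. The return map of the enlarged process to the beginning of a frame
has the i.i.d.\ sequence $(\pi(W_t),\pi(C_t))$ as a factor. Apply Abramov's formula.
\end{proof}

Let $\lambda$ be stationary and ergodic. A sequence of random words $W^{(K)}$, each with
finitely many values, is a \emph{$\lambda$-sample of size $\tau>0$} if
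\begin{itemize}
\item $|W^{(K)}|/K\to\tau$ in $L^1$ as $K\to\infty$, and
\item $W^{(K)}$ is a prefix of a one-sided random sequence whose law is at most $c$ times
the one-sided law of $\lambda$, with $c$ independent of $K$.
\end{itemize}
We usually omit the index $K$.

\begin{lemma}\label{lem:typ}
{\rm (Typical words)}\\
Let $W$ be a $\lambda$-sample of size $\tau$, let $\pi(\omega)$ have entropy rate $h$
under $\lambda$, and fix $\alpha\in(0,1]$ and $n\ge1$. Put
$\psi(w)=(|w|,\pi(w_1^{\lceil\alpha|w|\rceil}))$. There are sets $T$ of possible values of
$W$, with $\Pr\{W\in T\}\to1$, such that
\[
  |\psi(T)|\le2^{K(\alpha\tau h+o(1))},\qquad
  \max_{w\in T}\Pr\{\psi(W)=\psi(w)\}\le2^{-K(\alpha\tau h-o(1))},
\]
and the frequencies of $n$-blocks in $w$ tend to their $\lambda$-probabilities uniformly
over $w\in T$. In particular, $H(\psi(W))\ge K(\alpha\tau h-o(1))$.
\end{lemma}

\begin{proof}
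Fix $\eta>0$. With $\lambda$-probability tending to 1 as $m_0\to\infty$, every prefix of
length $m\ge m_0$ has $n$-block frequencies within $\eta$ of $\lambda$, and has a
$\pi$-image of $\lambda$-probability between $2^{-m(h+\eta)}$ and $2^{-m(h-\eta)}$. By
domination the same holds, uniformly in $K$, for the sequence of which $W$ is a prefix.
Let $T$ consist of the possible $w$ with $\bigl||w|-\tau K\bigr|\le\eta K$ for which these
estimates hold at $m=|w|$ and $m=\lceil\alpha|w|\rceil$, and let $\eta\to0$ slowly. The
first bound follows by counting, since there are $O(K)$ lengths. The second follows from
$\Pr\{\psi(W)=(m,v)\}\le c\,\lambda\{\pi(\omega_1^{|v|})=v\}$.
\end{proof}

%%%%%%%%
\section{Previous results}\label{sec:prev}

We first state the problem for $k\ge1$ decoders. Let $\bS$ be i.i.d.\ with a
distribution $P$ that is positive on $\cS$. Decoder $j$ holds $\bX^{(j)}=f_j(\bS)$, where
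$f_j$ is a map on $\cS$, and wants $\bS$. Put
\[
  R=\max_{1\le j\le k}H(S|X^{(j)}).
\]
Throughout the paper we assume that \emph{$R>0$, no $f_j$ is constant, and no two of the
$f_j$ induce the same partition of $\cS$}. In particular $R<H(S)$. Little is lost by
this: if $R=0$ nothing need be sent, if some $f_j$ is constant the problem is that of a
single source, and decoders with the same partition can be merged. The system of
\cite{KUK} has $k=2$, with $\cS$ the support of $P_{XY}$ and $f_1,f_2$ the two
coordinates. The networks of \cite{KUKW} are also of this form.

\begin{definition}{\rm (Stationary complementary delivery (S-CD) code)}\\
An S-CD code consists of a finite alphabet $\cZ$ and measurable, shift-commuting maps
$\varphi,\widehat\varphi_1,\dots,\widehat\varphi_k$ such that the output
$\bZ=\varphi(\bS)\in\cZ^\ZZ$ satisfies
\[
  \widehat\varphi_j(\bX^{(j)},\bZ)=\bS\quad\text{a.s.}\qquad(1\le j\le k).
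\]
The rate of the code is $h(\bZ)$.
\end{definition}

\begin{definition}{\rm (Critical and exposing decoders)}\\
Decoder $i$ is \emph{critical} if $H(S|X^{(i)})=R$. It \emph{exposes} decoder $j\ne i$ if
for every value $x$ of $f_j$ there is a value $y$ of $f_i$ with
$\Pr\{X^{(j)}=x\,|\,X^{(i)}=y\}=1$.
\end{definition}

For block codes the following is known.

\begin{theorem}{\rm (Block coding theorem \cite{WWW,KUK,KUKW})}\\
The infimum of the rates of fixed-length block codes whose error probabilities vanish at
all decoders is $R$.
\end{theorem}

For one decoder, the existence of an S-CD code of rate $R$ with i.i.d.\ output is a case
of Thouvenot's relative isomorphism theory \cite{Tho,Kie}. It says that the side
information has an independent i.i.d.\ complement. That theory works conditionally on
the entire side information sequence. With several decoders we need one complement
that serves all of them, and we cannot condition on all their sequences at once, since
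together these may determine the source.

Our proofs do not use these theorems, but they borrow several ideas. Obtaining a code by
successively improving a joint law goes back to Burton and Rothstein \cite{BR} and del
Junco \cite{dJ}. Quas and Soo \cite{QS,Soo} used that method for two processes under a
constraint on the support. Markers, and couplings with decreasing supports, are due to
Keane and Smorodinsky \cite{KS77,KS79}, and Lemma \ref{lem:table} is a version of their
marriage lemma with several marginals. Lemma \ref{lem:key} is a form of privacy
amplification \cite{BBCM}. Other failures of Ornstein theory for finitary maps, of a
different kind, were found by Gabor \cite{Gab}.

%%%%%%%%
\section{Code construction}\label{sec:con}

Fix a positive distribution $q$ on an alphabet $\cZ$ with
\begin{equation}\label{eq:q}
  R\le H(q)<H(S).
\end{equation}
We construct the joint law of $(\bS,\bZ)$. Put $\cA=\cS\times\cZ$ and $p=P\times q$, and
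define the \emph{views}
\[
  \pi_0(s,z)=s,\qquad\pi_j(s,z)=(f_j(s),z)\quad(1\le j\le k),\qquad\pi_*(s,z)=z.
\]
The indices $0,\dots,k$ are the \emph{terminals}, terminal 0 being the encoder. Each
terminal must recover $\omega$ from its view.

Let $H_i$ be the entropy of $\pi_i$ under $p$, so that $H_i\ge H(S)$ for every terminal.
View $i$ is \emph{tight} if $H_i\le H(S)$ and \emph{slack} otherwise. Views $0$ and $*$
are tight. The view of a decoder is tight exactly when $H(q)=R$ and the decoder is
critical. Some conclusions below require the following condition.
\begin{equation}\tag{N}
  \text{No decoder whose view is tight exposes another decoder.}
\end{equation}

A stationary ergodic law $\lambda$ on $\cA^\ZZ$ is \emph{admissible} if
\begin{itemize}
\item for each tight $i$, $\pi_i(\omega)$ has the same law as under $p^\ZZ$, and
\item for each slack $i$, $h(\pi_i(\omega))>H(S)$.
\end{itemize}
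The law $p^\ZZ$ is admissible. One stage of the construction takes an admissible
$\lambda$ and a terminal $j$, and changes $\lambda$ slightly so that terminal $j$ can
recover most letters. It uses a \emph{layout} for $\lambda$ with sizes $(\tau,\sigma)$.
This is a sequence of cycles, one for each large $K$, with the following properties.
\begin{enumerate}
\item[(L1)] In the stationary concatenation, each tight view has the same law as under
$p^\ZZ$. Moreover $E|G|/E|\Gamma|\to0$.
\item[(L2)] The body $W$ is a $\lambda$-sample of size $\tau$ and is independent of the
tail $C$.
\item[(L3)] The tail has $K$ distinguished positions, called \emph{slots}. The word $U$
formed by their letters has law $p^K$ and is independent of the rest of the tail,
including the positions of the slots.
\item[(L4)] $E|C|/K\to\sigma$, and $\liminf H(\pi_i(C))/K>\sigma H(S)$ for each slack $i$.
\end{enumerate}
Two layouts are given in Sections \ref{sec:thm} and \ref{sec:fin}.

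Let $h_i$ be the entropy rate of view $i$ under $\lambda$. Put $\alpha_i=1$ for tight $i$
and $\alpha_i=H(S)/h_i$ for slack $i$, and define
\[
  \psi_i(w)=\bigl(|w|,\ \pi_i(w_1^{\lceil\alpha_i|w|\rceil})\bigr).
\]
Then $\alpha_ih_i\le H(S)$ for every view, with equality for every terminal. The stage
acts on each frame independently, as follows.

\medskip\noindent[Recoding]
\begin{enumerate}
\item From $U$ and independent randomness, form a uniform \emph{key} $J\in\ZZ_M$.
Terminal $j$ can usually read the key as $g(\pi_j(U))$, and the key is independent of each
other tight view of $U$ (Lemma \ref{lem:key}).
\item Make a table whose rows are the values of $\psi_j(W)$ and whose columns are the
keys. Distribute the probability of the bodies over the cells so that most cells
contain just one body. This gives a pair $(W',J')$ (Lemma \ref{lem:table}).
\item Given $(W',J')$, draw a tail $C'$ from the conditional law of $C$ given that $J$
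has the value $J'$. Replace the frame by $(W',C')$. The pair $(N,G)$ is unchanged.
\end{enumerate}

\noindent[Decoding at terminal $j$]
\begin{enumerate}
\item Locate the body, the tail and the slots. How this is done depends on the layout.
\item Find the row from the body, and find the column by applying $g$ to the slots. If $g$
is defined there and the cell contains just one body, output that body. Otherwise give
no output.
\end{enumerate}

The next two lemmas supply the key and the table.

\begin{lemma}\label{lem:key}
{\rm (Keys)}\\
Fix a terminal $j$. Let $\delta>0$ be small enough, let $M=\lceil2^{\delta K}\rceil$, and
let $U$ have law $p^K$. For large $K$ there are a partial function $g$ with values in
$\ZZ_M$ and a random variable $J$, jointly distributed with $U$, such that:
\begin{enumerate}
\item[\rm(a)] $J$ is uniform on $\ZZ_M$ and, for each tight $i\ne j$, is independent of
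$\pi_i(U)$;
\item[\rm(b)] $\Pr\{g(\pi_j(U))\text{ is defined and equals }J\}\to1$;
\item[\rm(c)] if {\rm(N)} holds, then $g(\pi_j(U))=J$ a.s.\ whenever the left side is
defined.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{lemma}\label{lem:table}
{\rm (Tables)}\\
Let $W$ have finite support, let $T$ be a nonempty subset of it, and let
$\chi,\chi_1,\dots,\chi_t$ be functions on it. Let $J$ be uniform on $\ZZ_M$ and
independent of $W$. There is a pair $(W',J')$, with $W'$ in the support of $W$, such that:
\begin{enumerate}
\item[\rm(a)] $(\chi(W'),J')$ has the law of $(\chi(W),J)$, each $\chi_i(W')$ has the law of
$\chi_i(W)$, and $\Pr\{W'\in T\}=\Pr\{W\in T\}$;
\item[\rm(b)] the values of $(\chi(W'),J')$ that do not determine $W'$ have total
probability at most
\[
  \Pr\{W\notin T\}+\frac1M+
  \frac1M\max_{w\in T}\Pr\{\chi(W)=\chi(w)\}\sum_{i=1}^t|\chi_i(T)|.
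\]
\end{enumerate}
\end{lemma}

\begin{proof}
Give the cell $(v,c)$ the capacity $\Pr\{\chi(W)=v\}/M$. In each row $v$, first insert the
masses $\Pr\{W=w\}$ of the values $w\notin T$ with $\chi(w)=v$, filling each cell before
starting the next. The cells used have total capacity at most $\Pr\{W\notin T\}+1/M$.

Let $r(v,c)$ be the remaining capacities, and keep only the cells with $r(v,c)>0$. Say
there are $m$ of them. Consider nonnegative numbers $x(w,c)$, for $w\in T$ and kept cells
$(\chi(w),c)$, subject to
\[
  \sum_{w:\,\chi(w)=v}x(w,c)=r(v,c),\qquad
  \sum_{w,c:\,\chi_i(w)=u}x(w,c)=\Pr\{W\in T,\ \chi_i(W)=u\}
\]
for all kept cells, all $i$ and all $u\in\chi_i(T)$. This polytope is nonempty, because we
may split the mass of each $w$ over its row in proportion to $r$. Any of its points,
together with the masses already inserted, defines a law satisfying (a).

Choose a vertex. The number of its positive coordinates is at most the number of
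equations, which is $m+\sum_i|\chi_i(T)|$. Each kept cell contains a positive coordinate,
so at most $\sum_i|\chi_i(T)|$ cells contain more than one. These cells lie in rows
belonging to $\chi(T)$, which gives (b).
\end{proof}

We apply Lemma \ref{lem:table} with $\chi=\psi_j$, with the $\psi_i$ of all other views as
the $\chi_i$, and with $T$ the intersection over all views of the sets from Lemma
\ref{lem:typ}.

\begin{lemma}\label{lem:stage}
{\rm (One stage)}\\
Fix an admissible $\lambda$, a terminal $j$, $n\ge1$, $\epsilon>0$, and a layout with
$\sigma/(\tau+\sigma)<\epsilon$. For small $\delta$ and large $K$, the stationary
concatenation $\lambda'$ of the recoded cycle has the following properties.
\begin{enumerate}
\item[\rm(a)] It is admissible.
\item[\rm(b)] Its $n$-block law is within $\epsilon$ of that of $\lambda$ in total
variation.
\item[\rm(c)] With probability greater than $1-\epsilon$, the origin lies in a body that
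Step 2 of the decoding outputs correctly.
\item[\rm(d)] If {\rm(N)} holds, then almost surely Step 2 never outputs a wrong body.
\end{enumerate}
\end{lemma}

\begin{proof}
The length $|W'|$ has the law of $|W|$, and $C'$ has the law of $C$. Hence the density
$\rho$ of frames is unchanged, and $K\rho\to1/(\tau+\sigma)$.

(a) Let $i$ be tight, so that $\psi_i(w)$ is equivalent to $\pi_i(w)$. If $i\ne j$, then
$\pi_i(C)$ is independent of $J$ by (L3) and Lemma \ref{lem:key}(a). Thus $\pi_i(C')$ is
independent of $W'$, while $\pi_i(W')$ has the law of $\pi_i(W)$. If $i=j$, then
$(\psi_j(W'),J',C')$ has the law of $(\psi_j(W),J,C)$. In both cases the law of the
$\pi_i$-image of a frame is unchanged. The same is therefore true of the cycle and of the
concatenation, and (L1) applies.

Let $i$ be slack. Since $W'$ and $C'$ are independent given $J'$, we have
$I(W';C')\le\log M$. As $\psi_i(w)$ is a function of $\pi_i(w)$,
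\[
  H(\pi_i(W'),\pi_i(C'))\ge H(\psi_i(W))+H(\pi_i(C))-\log M.
\]
By Lemma \ref{lem:typ} and (L4), for small $\delta$ there is $\eta>0$ such that the right
side is at least $K(\tau+\sigma)(H(S)+\eta)$ for large $K$. Lemma \ref{lem:ent} then shows
that view $i$ has entropy rate at least $H(S)+\eta-o(1)$ under $\lambda'$.

(b), (c) By Lemma \ref{lem:typ}, the last term in Lemma \ref{lem:table}(b) is at most
\[
  2^{-\delta K}\,2^{-K(\tau H(S)-o(1))}\,2^{K(\tau H(S)+o(1))}\longrightarrow0 .
\]
Call a frame good if $W'\in T$, its cell determines $W'$, and $g$ returns $J'$. A frame
is good with probability tending to 1. Since $|W'|/K\to\tau$ in $L^1$, the bodies of good
frames cover a fraction $\rho E[|W'|;\text{good}]\to\tau/(\tau+\sigma)$ of the positions.
This proves (c). It also gives $\lambda'(u)\ge\frac{\tau}{\tau+\sigma}\lambda(u)-o(1)$ for
each $u\in\cA^n$, which proves (b).

(d) This follows from Lemma \ref{lem:key}(c).
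\end{proof}

%%%%%%%%
\section{Coding theorems}\label{sec:thm}

A \emph{rule} for terminal $j$ is a partial function of $\pi_j(\omega_{-m}^m)$, for some
$m$, with values in $\cA$. It \emph{succeeds} if its value is $\omega_0$, and it
\emph{errs} if it is defined and has another value.

\begin{theorem}\label{thm:direct}
{\rm (Direct theorem for S-CD codes)}\\
For every $q$ satisfying \eqref{eq:q}, in particular for every $q$ with $H(q)=R$, there is
an S-CD code whose output is i.i.d.\ with distribution $q$.
\end{theorem}

\begin{proof}
Given an admissible $\lambda$, a terminal $j$, $n$ and $\epsilon$, choose an integer
$d>1/\epsilon$ and a value $e$ of $\pi_j$. Take $N=1$. Let $W$ be a $dK$-block of $\lambda$,
and let $C=U$. Let $G$ consist of independent letters of law $p$, up to and including the
first with $\pi_j=e$. These three words are independent.

This is a layout with sizes $(d,1)$. Properties (L2)--(L4) are immediate, and $E|G|$ does
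not depend on $K$. A tight view of the cycle has the same law as it would if $W$ had law
$p^{dK}$. In that case the concatenation would be $p^\ZZ$, so (L1) holds.

Terminal $j$ can locate the recoded frames. Each has length $(d+1)K$ and directly follows
a letter with $\pi_j=e$. Hence the position after $(d+1)K$ consecutive letters with
$\pi_j\ne e$ lies in a gap, and from there the sequence can be parsed forward. The view
$\pi_j$ is nonconstant, so gaps can be arbitrarily long, and such a run almost surely
occurs to the left of the origin. Restricting the decoding to a large window, we obtain
from Lemma \ref{lem:stage} a rule that succeeds with $\lambda'$-probability greater than
$1-\epsilon$.

Now start from $\lambda_0=p^\ZZ$. At stage $r\ge1$ use terminal $r\bmod(k+1)$ and
$\epsilon=2^{-r}$. Take $n$ larger than all earlier values of $n$ and all earlier window
lengths. This gives a law $\lambda_r$ and a rule $D_r$. By Lemma \ref{lem:stage}(b), the
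$\lambda_r$ converge weakly to a stationary law $\lambda_\infty$, and
\begin{equation}\label{eq:limit}
  \lambda_\infty\{D_r\text{ succeeds}\}\ge1-\sum_{t\ge r}2^{-t}=1-2^{1-r}.
\end{equation}
Write $\omega=(\bS,\bZ)$ under $\lambda_\infty$. Views $0$ and $*$ are tight, so $\bS$ and
$\bZ$ have laws $P^\ZZ$ and $q^\ZZ$. By \eqref{eq:limit} and the Borel--Cantelli lemma,
almost surely $D_r$ succeeds for all large $r$. Thus $\omega_0$ is a measurable function
of the view of each terminal. Applying these functions at every shift gives the encoder
and the decoders.
\end{proof}

The converse shows that the rate cannot be lowered, and that working at rate $R$ forces
exact independence.

\begin{theorem}\label{thm:converse}
{\rm (Converse theorem for S-CD codes)}\\
Every S-CD code has rate at least $R$. If its rate is $R$, then $\bZ$ is independent of
$\bX^{(i)}$ for each critical decoder $i$.
\end{theorem}

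\begin{proof}
Let $i$ be critical and write $\bX=\bX^{(i)}$. Then
$H(X)+R=H(S)=h(\bX,\bZ)\le H(X)+h(\bZ)$. If equality holds, Pinsker's formula gives
$H(X_0|X_{-\infty}^{-1},\bZ)=H(X_0)$. So every $X_t$ is independent of
$(X_{-\infty}^{t-1},\bZ)$, and hence $\bX$ is independent of $\bZ$.
\end{proof}

\begin{corollary}
Let $(X,Y)$ be a discrete memoryless source with $H(X|Y)=H(Y|X)=H(q)>0$. There is an
i.i.d.\ process $\bZ$ with distribution $q$, independent of $\bX$ and also independent of
$\bY$, such that each of $\bX,\bY,\bZ$ is a stationary function of the other two.
\end{corollary}

%%%%%%%%
\section{Finitary coding}\label{sec:fin}

\subsection{Formulation}

A terminal in Theorem \ref{thm:direct} produces guesses that are eventually correct, but
it may never know when to stop. We now require that it does.

\begin{definition}{\rm (Finitary code)}\\
A shift-commuting map $\Phi$ of a process $\boldsymbol V$ is \emph{finitary} if for almost
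every realization $v$ there is an $m$ such that $\Phi(\boldsymbol V)_0$ is almost surely
constant on $\{V_{-m}^m=v_{-m}^m\}$. An S-CD code is finitary if its encoder and all its
decoders are finitary.
\end{definition}

\subsection{Code construction}

To keep a rule free of errors through all later stages, we must never give positive
probability to a word that has been excluded. We can therefore no longer cut $\lambda$
into arbitrary blocks. Instead we cut it where it already regenerates, at places that
the current terminal can recognize. The following definitions ensure that every
terminal still has such places after each stage.

Fix a value $e_i$ of $\pi_i$ for each terminal $i$. A word over $\cA$ is \emph{idle} if, for
some terminal $i$, all its letters but at most one have $\pi_i=e_i$. Subwords of idle
words are idle.

For any terminals $i$ and $j$, possibly equal, some value of $\pi_j$ is incompatible with
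$\pi_i=e_i$. Indeed, the two views have a nonconstant function in common: $z$ for two
decoders, $f_l(s)$ for the encoder and decoder $l$, and $s$ if $i=j=0$. Consequently, for
every terminal $j$,
\begin{equation}\label{eq:rich}
  \text{a word in which every value of $\pi_j$ occurs at least twice is not idle.}
\end{equation}

An admissible law is \emph{resettable} if it has the following two properties.
\begin{enumerate}
\item[(R1)] Every idle word has positive probability.
\item[(R2)] There is an $L$ such that, on the event that $\omega_{-L+1}^0$ is idle, the
conditional law of $\omega_1^\infty$ given $\omega_{-\infty}^0$ depends only on
$\omega_{-L+1}^0$, and under it $\omega_1$ has law $p$.
\end{enumerate}
Property (R2) persists when $L$ is increased. The law $p^\ZZ$ is resettable.

Fix a resettable $\lambda$ and a terminal $j$, and write $e=e_j$. By (R1) and ergodicity,
$\pi_j(\omega)$ contains every letter, and the run $e^L$, infinitely often in both
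directions. Hence there is a word $b$ that begins and ends with letters other than $e$,
contains every value of $\pi_j$ at least twice, and is such that $b\,e^L$ has positive
probability. By (R2), $b\,e^{L'}$ has positive probability for all $L'\ge L$, so we may
assume $L\ge|b|$. A \emph{gate} is an occurrence in $\pi_j(\omega)$ of
\[
  b\;e^L\;\square\;e^L ,
\]
where $\square$ is any letter. The position of $\square$ is the \emph{slot} of the gate.
The word of $\omega$ strictly between two consecutive slots is a \emph{stem}. A stem
followed by the next slot letter is a \emph{piece}.

\begin{lemma}\label{lem:gate}
{\rm (Gates)}
\begin{enumerate}
\item[\rm(a)] Gates have positive probability. Given a slot at the origin, all stems and
slot letters are independent, the stems are identically distributed, and the slot letters
have law $p$. Thus $\lambda$ is the stationary concatenation of a piece, whose mean length
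$\sigma$ is finite.
\item[\rm(b)] Every finite concatenation of possible pieces has positive
$\lambda$-probability. In a two-sided concatenation of possible pieces, the slots are
exactly the ends of the pieces.
\item[\rm(c)] Every idle word occurs within possible stems of arbitrarily large length.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that two gates cannot overlap. Suppose that the second starts $t>0$ places
after the first. If $t\le L$, the last letter of its word $b$ falls in the first run $e^L$
of the first gate, which is impossible. If $t>L\ge|b|$ and the gates overlap, the first
letter of its word $b$ must fall on the slot. The last letter then falls in the second
run, which is again impossible.

(a) Condition on a past $\omega_{-\infty}^{-1}$ whose view ends with $b\,e^L$. Let
$a\in\cA$ and let $\pi_j(u)=e^L$. As the word $au$ is appended letter by letter, the last
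$L$ letters remain idle. By (R2), the word $au$ follows with probability $p(a)p^L(u)$, and
the law of what comes afterwards depends only on $u$. So a slot at 0 has positive
probability. Given this event, $\omega_{-\infty}^{-1}$, $\omega_0$ and $\omega_1^\infty$
are independent, and $\omega_0$ has law $p$. Every other gate lies entirely on one side of
0, so the stems and slot letters on either side are functions of that side. Invariance
under the return map to a slot gives the asserted independence, and Kac's formula gives
$\sigma<\infty$.

(b) By (a), every finite string of possible pieces occurs with positive probability as
a string of consecutive pieces of $\omega$. Both assertions follow, since a gate is a
finite pattern.

(c) Given $\ell$, extend the idle word by $\ell+3L$ letters on each side, keeping it idle.
The longer word has positive probability by (R1), and contains no gate by
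\eqref{eq:rich}. Where it occurs, there is no slot within distance $\ell$ of the original
word.
\end{proof}

Choose $\ell=\ell(K)$ so large that the probability $\beta$ that a piece is longer than
$\ell$ satisfies $K\beta\to0$. By Lemma \ref{lem:gate}(c), $\beta>0$ and $\ell\to\infty$. Call
a piece \emph{long} if it is longer than $\ell$, and \emph{short} otherwise. For a fixed
integer $d\ge1$ we divide the sequence as follows.

\medskip\noindent[Layout]
\begin{enumerate}
\item Cut after each long piece. A cycle consists of a geometric number of short pieces
and one long piece.
\item Starting from the left, form as many groups of $(d+1)K$ short pieces as possible.
Each group is a frame. Its first $dK$ pieces form the body. Its last $K$ pieces, with
their $K$ slots, form the tail.
\item The remaining short pieces and the long piece form the gap.
\end{enumerate}

\begin{lemma}\label{lem:finstage}
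{\rm (One finitary stage)}\\
Assume {\rm(N)}. Let $\lambda$ be resettable, let $j$ be a terminal, and let $n\ge1$ and
$\epsilon>0$. There are a resettable law $\lambda'$ and a rule $D$ for terminal $j$ such
that:
\begin{enumerate}
\item[\rm(a)] the $n$-block laws of $\lambda$ and $\lambda'$ are within $\epsilon$ in total
variation;
\item[\rm(b)] every word of $\lambda$-probability zero has $\lambda'$-probability zero;
\item[\rm(c)] under $\lambda'$, $D$ succeeds with probability greater than $1-\epsilon$ and
errs with probability zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $d>1/\epsilon$. We first check that the division above is a layout with sizes
$(d\sigma,\sigma)$.

Given their number, the short pieces of a cycle are i.i.d., take finitely many values,
and are independent of the long piece. Hence the frames are i.i.d.\ and independent of
$(N,G)$, and the body is independent of the tail. Being short is a condition on the stem
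alone, so (L3) follows from Lemma \ref{lem:gate}(a). The concatenation of the cycles is
$\lambda$ itself, and $E|\Gamma|=\sigma/\beta$. If $\xi$ is the length of a piece, then
\[
  \frac{E|G|}{E|\Gamma|}\le(d+1)K\beta+\frac{E[\xi;\,\xi>\ell]}{\sigma}\longrightarrow0 .
\]
This gives (L1).

The body has the law of the first $dK$ pieces of $\omega_1^\infty$, conditioned on the
event that 0 is a slot and these pieces are short. The probability of this event stays
bounded away from zero, since $K\beta\to0$. Moreover $|W|/K\to d\sigma$ in probability and
$E|W|/K\to d\sigma$, so the convergence holds in $L^1$. This gives (L2). Likewise $C$ is a
$\lambda$-sample of size $\sigma$. Lemma \ref{lem:typ} with $\alpha=1$ gives
$\liminf H(\pi_i(C))/K\ge\sigma h_i>\sigma H(S)$ for slack $i$, and (L4) follows.

Let $\lambda'$ be the admissible law given by Lemma \ref{lem:stage}, so that (a) holds. A
recoded frame is again a string of $(d+1)K$ possible short pieces. Lemma
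\ref{lem:gate}(b) therefore gives (b), and shows that the slots are still exactly the
ends of the pieces. Terminal $j$ sees the gates. It can locate the frame containing the
origin, if there is one, by finding the preceding long piece and counting pieces from
there. Let $D$ carry out the decoding when all the letters needed lie in a fixed large
window, and be undefined otherwise. Then (c) follows from Lemma
\ref{lem:stage}(c) and (d).

It remains to prove that $\lambda'$ is resettable. Under both $\lambda$ and $\lambda'$, the
last piece of a cycle has the law of a long piece and is independent of the rest of the
cycle. Thus (R1) follows from Lemma \ref{lem:gate}(c).

For (R2), put $L'=\ell+3L$ and suppose that $\omega_{-L'+1}^0$ is idle. The word $b$ of a
gate with slot $t$ lies in $[t-2L,\,t-L-1]$. By \eqref{eq:rich}, there is no slot with
\[
  -\ell-L<t\le L+1 .
\]
The gates of all earlier slots lie in the past. So the past shows that positions 0 and 1
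lie in the stem of a long piece, and it determines the part $u$ of that piece up to time
0. Under either law, the conditional law of the rest of this piece, given the past, is
that of the remainder of a long piece conditioned to begin with $u$.

Under $\lambda$, this conditional law depends only on $\omega_{-L'+1}^0$. Indeed, the
conditional law of the whole future does, by (R2), and the next slot is determined by
$\omega_{-L'+1}^\infty$. Its first letter has law $p$, again by (R2). Under $\lambda'$ the
remainder has this same law, and it is followed by independent recoded cycles. Hence
$\lambda'$ satisfies (R2) with $L'$.
\end{proof}

\subsection{Coding theorems}

\begin{theorem}\label{thm:findirect}
{\rm (Direct theorem for finitary codes)}\\
There is a finitary S-CD code whose output is i.i.d.\ with distribution $q$ in each of
the following cases:
\begin{enumerate}
\item[\rm(a)] $H(q)=R$, and no critical decoder exposes another decoder;
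\item[\rm(b)] $R<H(q)<H(S)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (N) holds in case (a) by assumption, and in case (b) because no decoder has a
tight view. Repeat the iteration in the proof of Theorem \ref{thm:direct}, using Lemma
\ref{lem:finstage} at each stage. We obtain an S-CD code with joint law $\lambda_\infty$ and
rules $D_r$ satisfying \eqref{eq:limit}.

The event that $D_r$ errs is a finite union of cylinders of $\lambda_r$-probability zero.
By Lemma \ref{lem:finstage}(b), it has probability zero under all later laws, and hence
under $\lambda_\infty$. So every window on which $D_r$ is defined determines $\omega_0$
almost surely. By \eqref{eq:limit}, almost surely one of the rules of each terminal is
defined. The encoder and all the decoders are therefore finitary.
\end{proof}

The next theorem shows that the condition in case (a) is necessary, even if the encoder
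is not required to be finitary and the output is not required to be i.i.d.

\begin{theorem}\label{thm:finconverse}
{\rm (Converse theorem for finitary codes)}\\
If a critical decoder $i$ exposes decoder $j\ne i$, then decoder $j$ is not finitary in any
S-CD code of rate $R$.
\end{theorem}

\begin{proof}
For each value $x$ of $f_j$, choose a value $y(x)$ of $f_i$ such that $f_i(s)=y(x)$ implies
$f_j(s)=x$. Let $(x_{-m}^m,z_{-m}^m)$ be a window of $(\bX^{(j)},\bZ)$ that has positive
probability and determines $S_0$. By Theorem \ref{thm:converse}, $\bZ$ is independent of
the i.i.d.\ process $\bX^{(i)}$. Hence the event
\[
  \{X^{(i)}_t=y(x_t)\text{ and }Z_t=z_t\text{ for all }|t|\le m\}
\]
has positive probability. On this event decoder $j$ sees the given window. So the letter
$s$ determined by the window satisfies $f_i(s)=y(x_0)$.

If decoder $j$ were finitary, such windows would cover almost every realization, and we
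would have $f_i(s)=y(f_j(s))$ for all $s\in\cS$. Then $f_j(s)=x$ would be equivalent to
$f_i(s)=y(x)$. The maps $f_i$ and $f_j$ would induce the same partition, contrary to our
standing assumption.
\end{proof}

Theorems \ref{thm:findirect} and \ref{thm:finconverse} together give the main result.

\begin{corollary}\label{cor:main}
Under the assumptions of Section \ref{sec:prev}, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] No critical decoder exposes another decoder.
\item[\rm(ii)] Some S-CD code of rate $R$ has finitary decoders.
\item[\rm(iii)] For every finite distribution $q$ with $H(q)=R$, there is a finitary S-CD
code whose output is i.i.d.\ with distribution $q$.
\end{enumerate}
\end{corollary}

Condition (i) is empty when $k=1$, so the obstruction arises only when decoders share a
message. For the system of \cite{KUK}, it holds whenever $P_{XY}$ is positive on the
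product of the two alphabets.

For the erasure source of the Introduction, $H(X|Y)=\theta$ and $H(Y|X)=h_b(\theta)$. Here
$Y$ exposes $X$, and $X$ does not expose $Y$. Let $\theta_0\approx0.773$ be the positive
solution of $h_b(\theta)=\theta$. If $0<\theta<\theta_0$, there is a finitary code of rate
$R$. If $\theta_0\le\theta<1$, there are S-CD codes of rate $R$, but in none of them is the
decoder that holds $\bX$ finitary. For $\theta>\theta_0$ this is the decoder with rate to
spare, since $H(Y|X)<R$.

%%%%%%%%
\section{Concluding remarks}\label{sec:end}

For the memoryless networks of Section \ref{sec:prev}, the optimal rate of complementary
delivery is attained exactly by a zero-error stationary code with i.i.d.\ output.
Whether a finitary code attains it depends only on the side information partitions and
on which decoders are critical. Any increase in rate removes the obstruction.

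Unlike the codes of \cite{KUK}, ours depend on the source distribution. They look both
forward and backward in time, and we have proved no bound on their window sizes or
computational cost. The best possible tail of the window size, and the extension of
Corollary \ref{cor:main} to Markov sources, are left open.

%%%%%%%%
\appendix
\section{Proof of Lemma \ref{lem:key}}

\subsection{Single letters}

Let $i\ne j$ be tight. We claim that $H(\pi_j|\pi_i)>0$ under $p$. We also claim that, under
(N), some value $a$ of $\pi_j$ satisfies
\begin{equation}\label{eq:hide}
  \kappa:=\max_u\,p(\pi_j=a\,|\,\pi_i=u)<1 .
\end{equation}
Note that \eqref{eq:hide} implies the first claim. There are four cases.
\begin{itemize}
\item If $i=*$, every $a$ satisfies \eqref{eq:hide}, since $S$ and all the side information
variables are nonconstant and independent of $Z$ under $p$.
\item If $i=0$, every $a$ satisfies \eqref{eq:hide}, since $H(q)>0$.
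\item If $i$ is a decoder and $j=0$, then $H(S|X^{(i)})=R>0$. Take for $a$ a letter of $\cS$
that shares its $f_i$-value with another letter.
\item If both are decoders, then \eqref{eq:hide} holds for some $a$ exactly when $i$ does
not expose $j$, which (N) ensures. Even without (N), $H(X^{(j)})\ge H(X^{(i)})$ because $i$
is critical. If $H(X^{(j)}|X^{(i)})$ were zero, the two partitions would coincide.
\end{itemize}

\subsection{Construction of the key}

Let $t\ge1$ be the number of tight views other than $j$, and put $m=\lfloor K/t\rfloor$.
Assign disjoint segments of $U$, of length $m$, to these views. We construct a key $J_i$
and a partial function $g_i$ from the segment of view $i$.

Let $V$ and $B$ be the images of this segment under $\pi_j$ and $\pi_i$. Call $(v,u)$
\emph{light} if $\Pr\{V=v|B=u\}\le2^{-\gamma m}$, where $0<\gamma<H(\pi_j|\pi_i)$. By the law
of large numbers, $(V,B)$ is light with probability tending to 1.

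If (N) holds, let $F$ be the set of words $v$ in which the letter $a$ of \eqref{eq:hide}
occurs at least $m\,p(\pi_j=a)/2$ times. Then $\Pr\{V\in F\}\to1$. For $v\in F$ and every
$u$ we have $\Pr\{V=v|B=u\}\le\kappa^{m\,p(\pi_j=a)/2}$. After decreasing $\gamma$, every pair
$(v,u)$ with $v\in F$ is therefore light. If (N) fails, let $F$ contain all words.

Choose $g_i(v)$ independently for $v\in F$. It is undefined with probability $1/m$ and
otherwise uniform on $\ZZ_M$. Leave $g_i$ undefined outside $F$. For fixed $u$ and
$c\in\ZZ_M$, consider
\[
  \Sigma(u,c)=\sum_{v:\ (v,u)\text{ light},\ g_i(v)=c}\Pr\{V=v|B=u\}.
\]
This is a sum of independent terms with total mean at most $(1-1/m)/M$. The squares of
their ranges sum to at most $2^{-\gamma m}$. By Hoeffding's inequality \cite{Hoe},
\[
  \Pr\{\Sigma(u,c)>1/M\}\le \mathrm e^{-2\cdot2^{\gamma m}/(mM)^2}.
\]
If $2\delta t<\gamma$, this is doubly exponentially small in $K$, while there are at most
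$|\cA|^mM$ pairs $(u,c)$. By Markov's inequality, with probability at least $1/2$ the words
of $F$ on which $g_i$ is undefined have total probability at most $2/m$. For large $K$ we
may thus fix $g_i$ with this property and with $\Sigma(u,c)\le1/M$ for all $u$ and $c$.

Put $J_i=g_i(V)$ when $(V,B)$ is light and $g_i(V)$ is defined. Otherwise, if $B=u$, give
$J_i$ the value $c$ with probability proportional to $1/M-\Sigma(u,c)$. Then $J_i$ is
exactly uniform given $B$, and it equals $g_i(V)$ with probability tending to 1. Under (N),
it equals $g_i(V)$ whenever the latter is defined.

Do this independently on the $t$ segments, with $\delta$ small enough for each of them. Put
$J=\sum_iJ_i$ and $g=\sum_ig_i$ modulo $M$, where $g$ is defined when all its terms are.
Properties (b) and (c) follow. For each tight $i\ne j$, the variable $J_i$ is uniform given
$\pi_i(U)$ and all the other terms of $J$. Hence $J$ is uniform and independent of
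$\pi_i(U)$, which is (a). \qed

%%%%%%%%
\end{document}
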